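# Optimal Distillation for Combinatorial Optimization from Linearly Represented Solutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Distillation seeks to replace a large trained model by a small one whose architecture suits the task. Le and Weber (2026) studied this for graph algorithms under a linear representation hypothesis, with a running time exponential in the number of vertices. We show that polynomial time is possible when the large model linearly represents a *solution* of the problem, however it found that solution. The objective, the constraints and the directions encoding the solution may all be unknown. From random instances, we train a recurrent graph neural network that estimates the optimum as well as the linear programming relaxation of the unknown problem does.

For every finite-valued constraint satisfaction problem of bounded arity, the size of this student is independent of the size of the graph and the width of the large model. Its error matches the best worst-case error of any anonymous message-passing network, even one built with knowledge of the problem. Under the Unique Games Conjecture, a non-local variant matches the best error of any polynomial-time algorithm. We also obtain polynomial-time distillation for matchings, flows and min-sum dynamic programs of any depth.

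## 1 Introduction

Neural networks tend to learn an algorithmic task more easily when their architecture mirrors an algorithm for it (Xu et al., 2020). Choosing such an architecture usually requires knowing the algorithm, and training it from final answers can still be intractable. Distillation (Hinton et al., 2015) suggests another route: let a large source model master the task, and use its internal representation to train a small structured student.

Le and Weber (2026) began the theory of this approach for combinatorial optimization, with graph neural networks (GNNs) as students. They treat Boolean dynamic programs and assume that the source represents pieces of the update rule. Their procedure is efficient only for a fixed number of vertices, and they ask for this restriction to be removed.

We start from a different premise. A model that predicts the cost of a shortest path need not run Bellman–Ford, but it may well encode which edges lie on the path. We prove that such an encoding is enough.

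### 1.1 Contribution of this paper

Our ground truth is a 0/1 linear program laid out on a graph. Each vertex carries some variables, and the costs and constraints are generated from nearby labels by unknown shared coefficients. The source reports a value, or merely a yes/no answer, together with an embedding of each vertex. Some unknown linear map approximately decodes these embeddings into a solution. Apart from a norm bound, we assume nothing about the rest of the embedding.

> Can such a source be distilled in polynomial time into a small GNN that performs as well as one designed by someone who knows the optimization problem?

Our results are the following.

1. **Polynomial-time distillation (Theorem 4.2).** Under any input distribution, we train a student whose error is at most that of the linear programming (LP) relaxation, plus $\epsilon$. Its size and the number of samples depend polynomially on norm bounds, and do not otherwise depend on the graph size or the embedding dimension.
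2. **Optimality (Theorem 4.3).** For every finite-valued constraint language of bounded arity, the student attains the best uniform error available to anonymous message passing. A non-local variant attains the Unique Games threshold. Both statements include NP-hard languages.
3. **Dynamic programs (Corollary 4.4).** For a min-sum dynamic program of any depth, the source only needs to represent the traceback. For the algorithms of Le and Weber with a fixed number of rounds, representing the visited leaves gives time polynomial in the number of vertices.
4. **Transfer of solutions (Theorem 4.5).** One student, trained without labels, inherits nearly feasible fractional solutions to all programs that the source solves, at the source's expected cost.

The main obstacle is that an LP relaxation imposes nonnegativity in a basis that the distiller cannot see. We give each vertex of the student a positive semidefinite matrix $\Psi$ as its state. Then $w^\top\Psi w\ge0$ for every direction $w$ at once. Only linear equations and a linear objective remain to be learned, and this turns out to be a convex problem.

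### 1.2 Related works

**Distillation.** Boix-Adserà (2024) introduced PAC-distillation and extracted decision trees under the linear representation hypothesis (LRH). That paper and Le and Weber (2026) are the closest to ours. Both enumerate candidate features and test them with linear probes. This requires evaluating the candidates, whereas our features are solutions of an unknown optimization problem. Supervision by hidden features goes back at least to Romero et al. (2015).

**Neural combinatorial optimization.** GNNs can represent solvers for linear programs (Chen et al., 2022) and, with additional power, semidefinite programs (Yau et al., 2024; Qian and Morris, 2026). In those works the program is known. Nerem et al. (2025) and Wittig et al. (2026) prove extrapolation for near-minimizers of suitable losses, and Fetrat Qharabagh et al. (2026) train on an algorithm's local instructions. The connection between the basic LP and anonymous message passing is known; see Barto et al. (2024). Our lower bound is a version of it.

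**Techniques.** Our training rule is a hinge-loss method of the kind used in structured and energy-based prediction (Collins, 2002; Taskar et al., 2005; LeCun et al., 2006). Such training is convex when solutions are observed, but not when they are latent (Yu and Joachims, 2009). Reading 0/1 variables from the diagonal of a semidefinite matrix is classical (Lovász and Schrijver, 1991), and Wang et al. (2019) train semidefinite layers empirically. Theorem 4.5 uses the boosting argument of multicalibration (Hébert-Johnson et al., 2018; Gopalan et al., 2022). The new step is to apply the semidefinite lift to the source's embedding, which makes the latent problem convex without identifying the latent variables.

## 2 Preliminaries

An *instance* $G$ is a finite undirected graph without isolated vertices; loops are allowed. It has a label $x_v\in[-1,1]^d$ on each vertex and a label $x_{vu}\in[-1,1]^d$ on each ordered adjacent pair. Let $\pi(v)$ be the probability distribution proportional to $\deg v=|\mathcal N(v)|$. Instances are drawn from an arbitrary distribution $\mathcal D$ and may vary in size.

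A *signal* $Z$ assigns to each vertex an element of a Euclidean space. We write
$$\langle Z,Z'\rangle_G=\sum_v\pi(v)\langle Z_v,Z'_v\rangle,\qquad \|Z\|_{\mathcal D}^2=\mathbb E_{G\sim\mathcal D}\|Z\|_G^2 .$$
Matrices carry the Frobenius norm unless stated otherwise, and $t_+=\max(t,0)$. Running times count arithmetic operations, with an eigendecomposition charged polynomial cost.

**Message passing.** We use $J=3d+1$ *filters* $P_1,\dots,P_J$. They are the identity and, for each $i\in[d]$, the maps that send $Z$ to the signals
$$x_{v,i}Z_v,\qquad \frac1{\deg v}\sum_{u\in\mathcal N(v)}x_{vu,i}Z_u,\qquad \frac1{\deg v}\sum_{u\in\mathcal N(v)}x_{uv,i}Z_u .$$
By Jensen's inequality, each filter is a contraction for $\|\cdot\|_G$ and for $\max_v\|Z_v\|$. Taking adjoints permutes the filters.

Let $F(Z)=(P_i(Z,1))_{i\le J}$, where $(Z,1)$ appends a constant coordinate. Then
$$\|F(Z)-F(Z')\|_G\le\sqrt J\,\|Z-Z'\|_G,\qquad \|F(Z)_v\|^2\le2J\ \text{ if }\max_u\|Z_u\|\le1. \tag{1}$$

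An *anonymous message-passing network* initializes each vertex from its label. It repeatedly updates each state from that state and the multiset of neighboring states and edge labels. Its output is a function of the multiset of final states and degrees.

**PAC-distillation and LRH.** On an instance $G$, the source provides embeddings $\varphi_v\in\mathbb R^m$ with $\|\varphi_v\|\le B$. It also provides a label, which we take to be an interval $I(G)=[a(G),b(G)]$. A numerical answer is a single point. A yes/no answer about the optimum is a half-line.

The distiller sees independent samples $(G,\varphi,I)$. With probability $1-\delta$, it must return a student $h$ for which $\mathbb E\operatorname{dist}(h(G),I(G))$ is small. An LRH asserts that certain features of the input are linear functions, or *probes*, of $\varphi$ with bounded norm.

## 3 Structured distillation framework

**Definition 3.1 (Local program).** A local program of weight $K\ge1$ consists of a row vector $C$ and a matrix $R$, each of norm at most $K$. For a signal $z$ with values in $\mathbb R^Q$, put
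$$\operatorname{cost}(z)=\sum_v\pi(v)\,CF(z)_v,\qquad \operatorname{res}(z)_v=RF(z)_v .$$
A *solution* is a $\{0,1\}^Q$-valued signal $y$ with $\operatorname{res}(y)=0$, and the goal is to minimize its cost. The *relaxed value* is
$$\mathrm{LP}_K(G)=\inf_{z\ge0}\ \big(\operatorname{cost}(z)+K\|\operatorname{res}(z)\|_G\big).$$

By duality, $\mathrm{LP}_K$ equals the usual LP value whenever the LP has an optimal dual solution of norm at most $K$. Slack variables, if needed, count as part of the solution.

**Definition 3.2 (Solution alignment).** A source is *$(K,\eta)$-aligned* with a local program of weight $K$ if there is a matrix $W$ with $B\|W\|\le K$ such that:

- every instance with $b(G)<\infty$ has a solution $y=y(G)$ of cost at most $b(G)$;
- these solutions satisfy $\|W\varphi-y\|_{\mathcal D}\le\eta$.

On instances with $b(G)=\infty$, we discard the embedding and set $\varphi=0$ and $y=0$.

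Here $\eta^2$ bounds the mean squared error of a linear probe. The solution need not be unique or optimal. For a decision problem, only a witness on the yes-instances has to be represented.

### 3.1 Concept class, source class and target class

The concepts are the local programs, and the sources are the aligned models. The distiller knows $K$ and $B$, but not $C$, $R$, $W$ or $y$. Two families of concepts are of particular interest.

**Valued constraint satisfaction.** A *language* of arity $p$ is a list of functions $f_1,\dots,f_d:[q]^p\to[0,1]$. In an instance, each constraint $e$ has an ordered scope of $p$ distinct variables and a label $x_e\in[0,1]^d$ with $\|x_e\|_1\le1$. Its cost function is $f_e=\sum_ix_{e,i}f_i$. The optimum is
$$\mathrm{OPT}(G)=\min_\sigma\ \operatorname{avg}_e f_e(\sigma|_e).$$
We present the instance as its factor graph. A constraint vertex carries $x_e$ and a flag equal to 1, and its outgoing edges carry one-hot encodings of their positions in the scope. All other labels are zero. The functions $f_i$ are unknown.

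The *basic LP* minimizes $\operatorname{avg}_e\mathbb E_{\mu_e}f_e$ over distributions $\mu_e$ on $[q]^p$ that agree on the marginal of each variable. The *basic SDP* also requires a unit vector $\mathbf z_0$ and vectors $\mathbf z_{v,\alpha}$ such that, for all $u,v$ in the scope of each $e$ (including $u=v$),
$$\langle \mathbf z_{u,\alpha},\mathbf z_{v,\alpha'}\rangle=\Pr_{\mu_e}[\sigma_u=\alpha,\sigma_v=\alpha'],\qquad \langle\mathbf z_0,\mathbf z_{v,\alpha}\rangle=\Pr_{\mu_e}[\sigma_v=\alpha]. \tag{2}$$
Denote their values by $\mathrm{BLP}$ and $\mathrm{SDP}$. The integrality gaps of the language are
$$g_{\rm LP}=\sup_G\,(\mathrm{OPT}-\mathrm{BLP}),\qquad g_{\rm SDP}=\sup_G\,(\mathrm{OPT}-\mathrm{SDP}).$$

**Global programs.** Le and Weber use one embedding for the whole input and allow non-local rules. This corresponds to an instance with a single vertex, labeled by the entire input $x$. Local programs are then exactly the programs
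$$\min\{c(x)^\top y:\ A(x)y=\beta(x),\ y\in\{0,1\}^Q\},$$
where $c$, $A$ and $\beta$ are unknown affine functions of $x$.

**The target class.** Let $\mathcal S_k$ be the set of positive semidefinite $k\times k$ matrices of trace at most 1. Let
$$\Theta_M=\{\theta=(\omega,\Omega):\ \Omega\succeq0,\ \|\theta\|\le M\}.$$
For an $\mathcal S_k$-valued signal $\Psi$, regard $F(\Psi)_v$ as a vector and define the *energy*
$$E_\theta(G,\Psi)=\sum_v\pi(v)\Big(\omega^\top F(\Psi)_v+F(\Psi)_v^\top\Omega F(\Psi)_v\Big)=:\langle\theta,\chi(G,\Psi)\rangle. \tag{3}$$
It is linear in $\theta$ and convex in $\Psi$. By (1), $\|\chi\|\le3J$. The student performs projected gradient descent on this energy.

> **Algorithm 1: the student $h_\theta$**
>
> 1. Set $\Psi_v\gets0$ for every $v$.
> 2. Repeat $L$ times, for all $v$ in parallel: $\Psi_v\gets\Pi_{\mathcal S_k}\big(\Psi_v-\frac1{2JM}\nabla E_\theta(G,\Psi)_v\big)$.
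> 3. Return $E_\theta(G,\Psi)$.

The gradient with respect to $\langle\cdot,\cdot\rangle_G$ is $\sum_iP_i^*(\omega+2\Omega F(\Psi))^{(i)}$, where the superscript selects the matrix part of block $i$. It takes two rounds of aggregation. The Euclidean projection $\Pi_{\mathcal S_k}$ applies a shifted ReLU to the eigenvalues. Hence $h_\theta$ is an anonymous message-passing network that repeats a single learned update.

## 4 Efficient distillation

### 4.1 Embeddings are more useful than answers

We first note that the embeddings cannot be dispensed with.

**Lemma 4.1.** Suppose that, for languages of arity one, $\mathrm{OPT}$ can be learned to mean error $\epsilon$ from random pairs $(G,\mathrm{OPT}(G))$ in time $\operatorname{poly}(q,d,1/\epsilon)$, under every distribution on one-constraint instances. Then DNF formulas are PAC-learnable in polynomial time.

The proof is in Appendix A. The conclusion is false if local pseudorandom generators with polynomial stretch exist (Daniely and Vardi, 2021).

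### 4.2 Distillation under solution alignment

**Theorem 4.2.** Let $\epsilon,\delta\in(0,1)$ and $\eta\le\epsilon/(32K^3\sqrt J)$. For every distribution $\mathcal D$ and every $(K,\eta)$-aligned source, Algorithm 2 returns, with probability at least $1-\delta$, a student satisfying
$$\mathbb E\operatorname{dist}\big(h_\theta(G),I(G)\big)\ \le\ \mathbb E\big(a(G)-\mathrm{LP}_K(G)\big)_++\epsilon .$$
The student has $k,L=O(dK^8/\epsilon^2)$. The algorithm draws $O(d^2K^{16}\epsilon^{-4}\log(2/\delta))$ instances. Its running time is linear in their total size and polynomial in $m,d,K,1/\epsilon$.

**Efficiency.** The embedding dimension $m$ affects only the training time, and the source is not needed afterwards. If the source is correct and the relaxation is tight, the error is at most $\epsilon$. If instead $\mathrm{LP}_K\ge\mathrm{OPT}/\kappa\ge0$, the distiller can use the labels $[\mathrm{OPT}/\kappa,\mathrm{OPT}]$ and obtains a factor-$\kappa$ estimate, up to mean error $\epsilon$. We have not optimized the exponents.

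> **Algorithm 2: distillation**
>
> Set $k=\min\{m,\lceil2048JK^8/\epsilon^2\rceil\}$, $M=2K^8/\epsilon$, $L=\lceil8JM/\epsilon\rceil$ and $N=\Theta(J^2M^2\epsilon^{-2}\log(2/\delta))$.
>
> *Phase 1: compress and lift the embedding.*
> 1. Estimate $\mathbb E\sum_v\pi(v)\varphi_v\varphi_v^\top/B^2$ from $O(k^2\log(2/\delta))$ samples. Let $U\in\mathbb R^{m\times k}$ contain the top $k$ orthonormal eigenvectors of the estimate.
> 2. For each later sample, put $\phi_v=U^\top\varphi_v/B$ and $\Phi_v=\phi_v\phi_v^\top\in\mathcal S_k$.
>
> *Phase 2: learn the energy.*
>
> 3. Set $\theta_1=0$. For $j=1,\dots,N$, draw a sample and run $h_{\theta_j}$ on it, reaching a final state $\Psi$. Then set
> $$\begin{aligned}\gamma_j&=\mathbf 1[E_{\theta_j}(G,\Phi)>b]\,\chi(G,\Phi)-\mathbf 1[E_{\theta_j}(G,\Psi)<a]\,\chi(G,\Psi),\\ \theta_{j+1}&=\Pi_{\Theta_M}\Big(\theta_j-\tfrac{M}{6J\sqrt N}\gamma_j\Big).\end{aligned}$$
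> 4. Return $h_\theta$ with $\theta=\frac1N\sum_{j\le N}\theta_j$.

**Phase 1.** Compression changes every bounded probe only slightly. For the analysis, define the linear *decoder*
$$D(\Psi_v)=\operatorname{diag}(\widetilde W\Psi_v\widetilde W^\top),\qquad \widetilde W=BWU. \tag{4}$$
The algorithm never computes $D$. Since $0^2=0$ and $1^2=1$, the decoder sends the lifted embedding $\Phi$ close to the source's solution. It also sends *every* possible student state to a nonnegative vector.

**Phase 2.** We want the minimum energy to lie in $[a,b]$. The requirement $\min_\Psi E_\theta\ge a$ is convex in $\theta$. The requirement $\min_\Psi E_\theta\le b$ is not, because it asks for a low-energy state to exist. The source supplies such a state, so we impose the linear requirement $E_\theta(G,\Phi)\le b$ instead.

By the two properties of $D$, the energy $\operatorname{cost}(D\Psi)+\Lambda\|\operatorname{res}(D\Psi)\|_G^2$ meets both requirements as well as the LP does, for a suitable $\Lambda$. It has the form (3), so convex optimization finds an energy that is nearly as good. Appendix B gives the full proof.

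### 4.3 The student is optimal

**Theorem 4.3.** Fix the arity $p$. There is a polynomial $P=P(q,d,K,1/\epsilon)$ with the following property. Suppose that the source outputs $\mathrm{OPT}(G)$ for an unknown language, and that
$$\|W\varphi-y\|_{\mathcal D}\le1/P,\qquad B\|W\|\le K,$$
where $y$ is the one-hot encoding of an optimal assignment. Both $\varphi$ and $y$ are taken to be zero at constraint vertices.

**(a)** With probability $1-\delta$, one can distill a student $h$, given by Algorithm 1 plus a constant, such that
$$\Pr_G\big[\,|h(G)-\mathrm{OPT}(G)|>g_{\rm LP}/2+\epsilon\,\big]\le\epsilon .$$

**(b)** For every language and every $\gamma<g_{\rm LP}/2$, there is a distribution on which every anonymous message-passing network, of any size and depth, errs by more than $\gamma$ with probability at least $1/2$.

**(c)** With a student that minimizes its learned energy by semidefinite programming, (a) holds with $g_{\rm SDP}$ in place of $g_{\rm LP}$. This student runs in polynomial time.

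In (a) and (c), the student has at most $P$ parameters, and $P\log(2/\delta)$ samples suffice. In (a) it also has at most $P$ rounds. Training takes time polynomial in $P$, $m$, $\log(1/\delta)$ and the instance size. The gaps need not be known.

The proof is in Appendix C. Two known theorems show its reach.

Thapper and Živný (2016) proved that a rational finite-valued language is either solved exactly by the basic LP or NP-hard. So, unless $\mathrm P=\mathrm{NP}$, part (a) distills **every polynomial-time solvable finite-valued language** to arbitrary accuracy.

Raghavendra (2008) proved the following under the Unique Games Conjecture. For any instance $G_0$ of a fixed language and any $\gamma>0$, it is NP-hard to distinguish $\mathrm{OPT}\le\mathrm{SDP}(G_0)+\gamma$ from $\mathrm{OPT}\ge\mathrm{OPT}(G_0)-\gamma$. Thus any constant worst-case error below $g_{\rm SDP}/2$ is NP-hard to achieve, even when the language is known.

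### 4.4 Flows, dynamic programs and local iteration

**Corollary 4.4.** Consider global instances. Suppose that the source outputs the correct value and represents each coordinate of the vector $y$ below, with a probe of norm at most $\tau$ and a sufficiently small inverse-polynomial error.

**(a) Totally unimodular programs.** The matrix $A(x)$ is totally unimodular, $c(x)$ and $\beta(x)$ are integral, and the feasible region of the LP lies in $[0,1]^Q$. The vector $y$ is an optimal solution. Let $H$ bound the dimensions and coefficients.

**(b) Min-sum dynamic programs.** Each choice $j$ belongs to a subproblem $i_j$, has an integer cost $c_j(x)$ affine in $x$, and calls a set $S_j$ of earlier subproblems:
$$\operatorname{val}(i)=\min_{j:\,i_j=i}\Big(c_j(x)+\sum_{i'\in S_j}\operatorname{val}(i')\Big).$$
The output is $\operatorname{val}(\mathrm{root})$. The vector $y$ indicates the choices of an optimal traceback that visits no subproblem twice. Let $H$ bound the dimensions, coefficients and absolute values of table entries.

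**(c) Local iteration.** The output is $\mathcal A^l[T]$ in the notation of Le and Weber: for $l$ rounds, each of $n$ vertices updates a bit using a decision tree $T$ of size $s\ge2$, which reads the input, the vertex index and the previous bits. The vector $y$ indicates the leaf reached by each vertex in each round. Let $H=ns^l$.

In each case one can distill, with probability $1-\delta$, a student that is exactly correct on a $1-\epsilon$ fraction of $\mathcal D$. Its size is $\operatorname{poly}(H,\tau B,1/\epsilon)$, and the time is $\operatorname{poly}(H,\tau B,1/\epsilon,m,\log(1/\delta))$.

The proof is in Appendix D. Part (a) includes minimum-cost bipartite perfect matching and unit-capacity flows. Part (b) includes Viterbi decoding, edit distance and parsing. Neither the subproblems nor the recurrence need be known.

**Comparison with Le and Weber (2026).** Their stated running time is polynomial in $s^n$ and $2^{nrl}$, where $r$ is the depth of $T$. Part (c) removes $n$ from the exponent. Our hypothesis and target class differ from theirs. They probe the functions $\mathcal A^l[b]$, obtained by iterating a single path conjunction $b$, and they output a decision tree. We probe the actual execution and output a recurrent network.

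### 4.5 Transferring solutions without labels

A general-purpose source may encode solutions to many problems. They can all be transferred together, using the layers of Algorithm 1 with untied, unconstrained weights.

**Theorem 4.5.** Let $\eta$ be as in Theorem 4.2. From $\operatorname{poly}(d,K,1/\epsilon,\log(1/\delta))$ unlabeled samples $(G,\varphi)$, one can compute in polynomial time a matrix $U$ and a message-passing network of size $\operatorname{poly}(d,K,1/\epsilon)$, with final states $\Psi_v\in\mathcal S_k$. With probability $1-\delta$, the following holds simultaneously for all local programs of weight $K$, all solutions $y(G)$, and all $W$ with $B\|W\|\le K$ and $\|W\varphi-y\|_{\mathcal D}\le\eta$. The signal $\hat y=D\Psi$ defined by (4) satisfies
$$\hat y\ge0,\qquad\|\operatorname{res}(\hat y)\|_{\mathcal D}\le\epsilon,\qquad\big|\mathbb E[\operatorname{cost}(\hat y)-\operatorname{cost}(y)]\big|\le\epsilon .$$
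In the setting of Corollary 4.4(a) with unique optima, rounding $\hat y$ gives exactly $y$ with probability at least $1-\operatorname{poly}(H)\epsilon$.

So any probe that later reads a solution from the source yields a readout for the student, with no retraining. The proof is in Appendix E.

## 5 Conclusion and discussion

A source that linearly represents solutions can teach an algorithm that it may never have run. For valued constraint satisfaction, the resulting student is as accurate in the worst case as the best anonymous message-passing network designed for the problem. One architecture, gradient descent on semidefinite vertex states, serves all of these problems.

Our guarantees concern the training distribution and require inverse-polynomial probe error. We have not tested empirically how often trained models meet this requirement. It would be interesting to remove the factor $s^l$ from Corollary 4.4(c), keeping the student independent of $m$ under norm bounds alone. Another question is when the learned energy remains accurate on instances unlike those seen in training.

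## Appendix A. Proof of Lemma 4.1

Take a DNF formula on $x\in\{0,1\}^n$. Use one variable, with one value for each term and one additional default value. Its single constraint has label $(x,\mathbf 1-x)/n$, indexed by the $2n$ literals.

For a literal $i$, let $f_i(\alpha)=1$ if term $\alpha$ contains the negation of $i$, and let it be 0 for other terms. Let $f_i(\text{default})=1/n$. A term then costs $1/n$ times its number of violated literals, and the default costs $1/n$. So $\mathrm{OPT}$ is 0 if the formula is satisfied and $1/n$ otherwise.

Labeled DNF examples therefore give labeled instances. Thresholding a predictor of mean error $\epsilon/(2n)$ at $1/(2n)$ gives classification error at most $\epsilon$. ∎

## Appendix B. Proof of Theorem 4.2

### B.1 Standard facts

1. The mean of $N$ independent, identically distributed Euclidean vectors of norm at most $\beta$ is within $O(\beta\sqrt{\log(2/\delta)/N})$ of its expectation, with probability $1-\delta$ (Pinelis, 1994).
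2. Let a convex function have a $\beta$-Lipschitz gradient. Starting within distance 1 of a minimizer over a closed convex set, $L$ projected gradient steps of size $1/\beta$ give suboptimality at most $\beta/(2L)$ (Beck and Teboulle, 2009).
3. For any $N$ convex $\beta$-Lipschitz losses, projected online gradient descent on $\Theta_M$, started at 0 with step $M/(\beta\sqrt N)$, has regret at most $\beta M\sqrt N$ (Zinkevich, 2003). The losses may be chosen adaptively.

### B.2 Compression

**Lemma B.1.** With probability $1-\delta/2$, every $W$ with $B\|W\|\le K$ satisfies
$$\|W\varphi-\widetilde W\phi\|_{\mathcal D}\le K\sqrt{2/k}.$$
If $k=m$, the left side is zero.

*Proof.* Let $\Sigma$ be the matrix estimated in Phase 1 and $\widehat\Sigma$ its estimate. By Fact 1, $\|\widehat\Sigma-\Sigma\|\le1/k$. Put $V=\mathrm{Id}-UU^\top$. Since $\widehat\Sigma\succeq0$ has trace at most 1, we have $\|V\widehat\Sigma V\|_{\rm op}\le1/k$. Hence $\|V\Sigma V\|_{\rm op}\le2/k$, and
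$$\|WV\varphi\|_{\mathcal D}^2=B^2\operatorname{tr}(WV\Sigma VW^\top)\le2K^2/k .$$
Finally, $W\varphi-\widetilde W\phi=WV\varphi$, and $V=0$ when $k=m$. ∎

Condition on this event.

**Lemma B.2.** The decoder (4) has operator norm at most $K^2$ and maps $\mathcal S_k$ into the nonnegative orthant. Moreover,
$$\|D\Phi-y\|_{\mathcal D}\le\xi:=\frac{\epsilon}{8K^2\sqrt J}.$$

*Proof.* The first two claims follow from $\|\widetilde W\|\le K$ and $\widetilde W\Psi_v\widetilde W^\top\succeq0$.

Put $u=\widetilde W\phi$. By Lemma B.1 and the choices of $k$ and $\eta$, we have $\|u-y\|_{\mathcal D}\le\epsilon/(16K^3\sqrt J)$. The coordinates of $D\Phi_v$ are $u_{v,i}^2$. Since $y_{v,i}^2=y_{v,i}$ and $|u_{v,i}|\le K$,
$$|u_{v,i}^2-y_{v,i}|=|u_{v,i}+y_{v,i}|\,|u_{v,i}-y_{v,i}|\le2K|u_{v,i}-y_{v,i}| .$$
The third claim follows. ∎

### B.3 Learning the energy

We analyze Phase 2 for a general set of states, so that it can be reused in Appendix C.

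**Lemma B.3.** For each $G$, let $\mathcal K(G)$ be a compact set of signals with $\max_v\|\Psi_v\|\le1$. Suppose that each sample supplies a point $\Phi\in\mathcal K(G)$. Define
$$e_\theta(G)=\min_{\Psi\in\mathcal K(G)}E_\theta(G,\Psi),\qquad \ell(\theta;G)=\big(E_\theta(G,\Phi)-b\big)_++\big(a-e_\theta(G)\big)_+ .$$
Suppose that, for every $\theta\in\Theta_M$, the student finds a state in $\mathcal K(G)$ of energy $h_\theta(G)\le e_\theta(G)+\epsilon/8$. Then, for any fixed $\theta^*\in\Theta_M$, the output of Phase 2 satisfies, with probability $1-\delta/2$,
$$\mathbb E\operatorname{dist}(h_\theta(G),I(G))\le\mathbb E\,\ell(\theta^*;G)+\epsilon/2 .$$

*Proof.* Write $\bar\ell(\theta)=\mathbb E\,\ell(\theta;G)$. We may assume that $\bar\ell(\theta^*)$ is finite. The function $e_\theta$ is a minimum of $3J$-Lipschitz linear functions of $\theta$. Thus $\ell$ is convex and $6J$-Lipschitz in $\theta$.

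Let $G_j,\Phi_j,\Psi_j,a_j,b_j$ be the objects used in step $j$, and define
$$\ell_j(\theta)=\big(E_\theta(G_j,\Phi_j)-b_j\big)_++\big(a_j-E_\theta(G_j,\Psi_j)\big)_+ .$$
This function is also convex and $6J$-Lipschitz, and $\gamma_j$ is a subgradient of it at $\theta_j$.

Because $\Psi_j\in\mathcal K(G_j)$, we have $\ell_j(\theta^*)\le\ell(\theta^*;G_j)$. Because $\Psi_j$ nearly minimizes $E_{\theta_j}$, we have $\ell(\theta_j;G_j)\le\ell_j(\theta_j)+\epsilon/8$. Fact 3 now gives
$$\frac1N\sum_j\big(\ell(\theta_j;G_j)-\ell(\theta^*;G_j)\big)\le\frac{6JM}{\sqrt N}+\frac\epsilon8 .$$

Each summand has absolute value at most $12JM$. Its expectation given the past is $\bar\ell(\theta_j)-\bar\ell(\theta^*)$. By Azuma's inequality, convexity and the choice of $N$, the average iterate $\theta$ satisfies
$$\bar\ell(\theta)\le\bar\ell(\theta^*)+3\epsilon/8$$
with probability $1-\delta/2$.

Finally, $e_\theta(G)\le E_\theta(G,\Phi)$ implies $\operatorname{dist}(e_\theta(G),I(G))\le\ell(\theta;G)$. Replacing $e_\theta$ by $h_\theta$ adds at most $\epsilon/8$. ∎

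### B.4 Completing the proof

Take $\mathcal K(G)$ to be the set of all $\mathcal S_k$-valued signals. Projection onto this set in $\|\cdot\|_G$ acts vertex by vertex. By (1), the gradient of $E_\theta$ is $2JM$-Lipschitz. Fact 2 shows that Algorithm 1 has suboptimality at most $JM/L\le\epsilon/8$, so Lemma B.3 applies.

It remains to exhibit a good $\theta^*$. Let $\Lambda=K^2/\epsilon$ and
$$E^*(G,\Psi)=\operatorname{cost}(D\Psi)+\Lambda\|\operatorname{res}(D\Psi)\|_G^2 .$$

**It belongs to the class.** Filters commute with a linear map applied at every vertex. Therefore $F(D\Psi)=\bar DF(\Psi)$, where $\bar D$ applies $D$ in each block and preserves the extra coordinate. We have $\|\bar D\|_{\rm op}\le K^2$. Hence $E^*=E_{\theta^*}$, with
$$\omega^*=(C\bar D)^\top,\qquad\Omega^*=\Lambda(R\bar D)^\top(R\bar D)\succeq0,\qquad\|\theta^*\|\le K^3+\Lambda K^6\le M .$$

**No state has energy much below the relaxed value.** Every $\Psi\in\mathcal K(G)$ has $D\Psi\ge0$. Also, $\Lambda\rho^2\ge K\rho-\epsilon/4$ for every real $\rho$. Thus $e_{\theta^*}(G)\ge\mathrm{LP}_K(G)-\epsilon/4$.

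**The source's state has low energy.** When $b<\infty$, we have $\operatorname{cost}(y)\le b$ and $\operatorname{res}(y)=0$. By (1) and Lemma B.2,
$$\mathbb E\big(E^*(G,\Phi)-b\big)_+\le K\sqrt J\,\xi+\Lambda K^2J\xi^2\le\frac\epsilon8+\frac\epsilon{64}<\frac\epsilon4 .$$

Consequently $\mathbb E\,\ell(\theta^*;G)\le\mathbb E(a-\mathrm{LP}_K)_++\epsilon/2$, and Lemma B.3 gives the error bound. The resource bounds follow from the parameters of Algorithm 2. Projection onto $\Theta_M$ is efficient: one clips the negative eigenvalues of $\Omega$ and then rescales $\theta$ if necessary. ∎

## Appendix C. Proof of Theorem 4.3

Constants and polynomial degrees in this appendix may depend on $p$. On a factor graph, $\pi$ places mass $1/2$ uniformly on the constraints, and mass $1/2$ on the variables in proportion to degree. We write $(v_1,\dots,v_p)$ for the scope of a constraint $e$.

### C.1 Proof of (a)

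**The program.** Give every vertex $w$ a vector $\mu_w$ indexed by $[q]^p$. The objective is $\operatorname{avg}_e\langle f_e,\mu_e\rangle$. The equations are
$$\sum_\sigma\mu_w(\sigma)=1\quad\text{for all }w,\qquad \operatorname{marg}_j\mu_e=\operatorname{marg}_1\mu_{v_j}\quad\text{for all }e,j .$$
The objective uses the filters given by $x_e$. The second family of equations uses the constraint flag and the edge positions. So this is a local program of weight $\operatorname{poly}(q,d)$.

An assignment gives a solution of the same cost, with $\bigotimes_jy_{v_j}$ at a constraint and $y_v^{\otimes p}$ at a variable.

**Alignment.** The distiller forms the embeddings $\bigotimes_j\varphi_{v_j}$ at constraints and $\varphi_v^{\otimes p}$ at variables. They have dimension $m^p$ and norm at most $B^p$. The probe $W^{\otimes p}$ satisfies $B^p\|W^{\otimes p}\|\le K^p$. Replacing one factor at a time gives
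$$\Big\|\bigotimes_jW\varphi_{v_j}-\bigotimes_jy_{v_j}\Big\|\le K^{p-1}\sum_j\|W\varphi_{v_j}-y_{v_j}\| ,$$
and likewise at variables. The probe error therefore grows by a factor of $O(K^{p-1})$.

**The relaxed value.** Let $\mu\ge0$. Let $\alpha_w$ be the absolute error in the total mass of $\mu_w$, and $\beta_{ej}$ the $\ell_1$ error in the marginal equation.

Normalize each $\mu_w$ to a distribution, choosing one arbitrarily if $\mu_w=0$. This moves it by $\alpha_w$ in $\ell_1$. The $j$-th marginal at $e$ is now within $\alpha_e+\beta_{ej}+\alpha_{v_j}$ of the first marginal at $v_j$.

Draw a tuple from the normalized $\mu_e$ and correct each coordinate by a maximal coupling of these two marginals. The resulting distributions are feasible for the basic LP. Since costs lie in $[0,1]$,
$$\begin{aligned}\mathrm{BLP}(G)&\le\operatorname{cost}(\mu)+\operatorname{avg}_e\Big(\alpha_e+\sum_j(\alpha_e+\beta_{ej}+\alpha_{v_j})\Big)\\&\le\operatorname{cost}(\mu)+2(p+1)\sqrt{pq+1}\,\|\operatorname{res}(\mu)\|_G .\end{aligned}$$
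The last step is Cauchy–Schwarz, as each vertex has $pq+1$ residual coordinates. So, for some $K'=\operatorname{poly}(q,d,K)$, the source is aligned with a program of weight $K'$ for which $\mathrm{LP}_{K'}\ge\mathrm{OPT}-g_{\rm LP}$.

**Finding the gap.** For each multiple $g$ of $\epsilon$ in $[0,1+\epsilon]$, apply Theorem 4.2 with labels $[\mathrm{OPT}-g,\mathrm{OPT}]$ and accuracy $\epsilon^2/8$. Call the result $h_g$.

On fresh samples, estimate to within $\epsilon/4$ the probability that $h_g$ is farther than $\epsilon/2$ from its interval. By Markov's inequality, this probability is at most $\epsilon/4$ whenever $g\ge g_{\rm LP}$.

Choose the smallest $g$ whose estimate is at most $\epsilon/2$. Then $g\le g_{\rm LP}+\epsilon$, and $h_g+g/2$ has the required guarantee. A union bound over the $O(1/\epsilon)$ runs completes the proof. ∎

### C.2 Proof of (b)

Choose $G$ with $\mathrm{OPT}(G)-\mathrm{BLP}(G)>2\gamma$. The feasible region of the basic LP is a rational polytope. It therefore has an optimal point whose entries have a common denominator $N$.

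Take $N$ copies of each variable, and assign values to them in the proportions given by its marginal. Take $N$ copies of each constraint $e$, and assign tuples to them in the proportions $\mu_e$. For each position $j$, the marginals agree. We can thus match the copies of $e$ bijectively to the copies of $v_j$ so that the assigned values agree.

The resulting instance $G'$ has $\mathrm{OPT}(G')\le\mathrm{BLP}(G)$. Let $G''$ consist of $N$ disjoint copies of $G$, so that $\mathrm{OPT}(G'')=\mathrm{OPT}(G)$.

In both instances, the labeled neighborhood of each copy maps bijectively to that of its original. By induction on the rounds, an anonymous network gives every copy the state of its original. It therefore has the same output on $G'$ and $G''$, and errs by more than $\gamma$ on one of them. Take the uniform distribution on these two instances. ∎

### C.3 Proof of (c)

We need the robustness of the basic SDP, which is due to Raghavendra and Steurer (2009). We include a proof for fixed arity.

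**Lemma C.1.** Suppose that distributions $\mu_e$ and vectors, with $\|\mathbf z_0\|=1$, satisfy each equation in (2) to within $\gamma$. Then
$$\mathrm{SDP}(G)\le\operatorname{avg}_e\langle f_e,\mu_e\rangle+\operatorname{poly}(q)\sqrt\gamma .$$

*Proof.* We may assume $q\gamma\le1$, since otherwise the bound is trivial.

First we repair the vectors. For each variable $v$, let $\nu_v$ be its marginal in some constraint containing it. Let $A$ be the Gram matrix of the components of the $\mathbf z_{v,\alpha}$ orthogonal to $\mathbf z_0$. It is entrywise within $O(\gamma)$ of
$$A^*=\operatorname{diag}(\nu_v)-\nu_v\nu_v^\top .$$
After enlarging the ambient space, write these components as the columns of $OA^{1/2}$, where $O$ is an isometry into $\mathbf z_0^\perp$. Replace $\mathbf z_{v,\alpha}$ by $\nu_v(\alpha)\mathbf z_0$ plus column $\alpha$ of $O(A^*)^{1/2}$.

Since $\|A^{1/2}-(A^*)^{1/2}\|_{\rm op}\le\|A-A^*\|_{\rm op}^{1/2}$, each vector moves by $O(\sqrt{q\gamma})$. The vectors at $v$ now have exactly the moments of $\nu_v$, and they sum to $\mathbf z_0$. Hence the inner products between two variables $u,v$ form a signed measure with marginals $\nu_u,\nu_v$.

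Next we repair each $\mu_e$. Let $\Delta_i$ and $\Delta_{ij}$ be the differences between the new single and pair marginals and those of $\mu_e$. Their entries are $O(\sqrt{q\gamma})$. Let $\upsilon$ be uniform on $[q]$. Add to $\mu_e$ the measures
$$\Delta_i\quad(i\le p),\qquad \Delta_{ij}-\Delta_i\otimes\upsilon-\upsilon\otimes\Delta_j\quad(i<j),$$
each tensored with $\upsilon$ in the remaining coordinates. Terms of the first kind have total mass zero, and terms of the second kind have zero marginals. The result therefore satisfies (2) exactly, although it may have negative entries of size $O(\sqrt{q\gamma})$.

Finally, mix the measures and the Gram matrix with those of a uniformly random assignment, using weight $O(q^p\sqrt{q\gamma})$. If that weight exceeds 1, the bound is again trivial. Otherwise the mixture is feasible, and the total change in cost is $\operatorname{poly}(q)\sqrt\gamma$. ∎

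**The student.** Apply the compression of Phase 1 to the original variable embeddings, obtaining $\phi_v\in\mathbb R^k$. The student optimizes over:

- a matrix $X_e\in\mathcal S_{k^p}$ for each constraint;
- one matrix $Z\succeq0$, with an index 0 and a block of $k$ indices for each variable, such that $Z_{00}=1$ and each diagonal block has trace at most 1.

Let $Z[e]$ be the principal submatrix on 0 and the scope of $e$. The state is $(X_e,Z[e])/(p+2)$ at each constraint and zero at each variable. These states form a compact convex set $\mathcal K(G)$ and have norm at most 1 at every vertex. Minimizing (3) over this set to accuracy $\epsilon/8$ takes polynomial time by semidefinite programming.

The source supplies a point $\Phi\in\mathcal K(G)$. In it, $X_e$ is the outer product of $\bigotimes_j\phi_{v_j}$ with itself, and $Z$ is the outer product of $(1,(\phi_v)_v)$ with itself. So Lemma B.3 applies, and we need a comparator.

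**The comparator.** Decode a state by
$$\mu_e=\operatorname{diag}\big(\widetilde W^{\otimes p}X_e(\widetilde W^{\otimes p})^\top\big)\ge0,\qquad \Gamma=\bar WZ\bar W^\top\succeq0 ,$$
where $\bar W$ is block diagonal with blocks $1,\widetilde W,\dots,\widetilde W$. For $\sigma\in[q]^p$, let $t_\sigma$ consist of a 1 followed by the one-hot encodings of its coordinates. For a parameter $\gamma<1/2$, set
$$\rho_e=\Big\|\Gamma[e]-\sum_\sigma\mu_e(\sigma)t_\sigma t_\sigma^\top\Big\|,\qquad E^*=\operatorname{avg}_e\big(\langle f_e,\mu_e\rangle+\gamma^{-2}\rho_e^2\big).$$
Both $\mu_e$ and $\Gamma[e]$ are fixed linear functions of the state at $e$. Hence $E^*$ has the form (3), with parameter norm $\operatorname{poly}(q,d,K,1/\gamma)$. We take $M$ to be this bound.

**Lower bound on the energy.** Fix a state, and let $G_0$ consist of the constraints with $\rho_e\le\gamma$. Since $\Gamma_{00}=1$, each of their measures $\mu_e$ has mass within $\gamma$ of 1. After normalization, they satisfy (2) to within $2\gamma$, using the Gram vectors of $\Gamma$. If $G_0$ is nonempty, Lemma C.1 gives
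$$\mathrm{OPT}(G_0)\le\operatorname{avg}_{e\in G_0}\langle f_e,\mu_e\rangle+g_{\rm SDP}+\operatorname{poly}(q)\sqrt\gamma .$$
Every other constraint contributes at least 1 to the average defining $E^*$, which covers its cost under any assignment. Extending an optimal assignment of $G_0$ arbitrarily shows that
$$E^*\ge\mathrm{OPT}(G)-g_{\rm SDP}-\operatorname{poly}(q)\sqrt\gamma .$$
Choose an inverse-polynomial $\gamma$ that makes the last term at most $\epsilon/4$.

**Energy of the source's state.** Put $u_v=\widetilde W\phi_v$. At $\Phi$, the quantities $\mu_e$ and $\Gamma[e]$ are polynomials of degree at most $2p$ in $u_{v_1},\dots,u_{v_p}$. These vectors have norm at most $K$. Substituting $y_{v_j}$ for $u_{v_j}$ gives $\rho_e=0$ and the true cost of $e$.

Both $\rho_e$ and the error in the cost are therefore at most $\operatorname{poly}(q,K)\sum_j\|u_{v_j}-y_{v_j}\|$. By Lemma B.1, a polynomial $k$ and an inverse-polynomial probe error ensure
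$$\mathbb E\big(E^*(G,\Phi)-\mathrm{OPT}(G)\big)_+\le\epsilon/4 .$$

For every $g\ge g_{\rm SDP}$, Lemma B.3 now gives mean distance at most $\epsilon$ from $[\mathrm{OPT}-g,\mathrm{OPT}]$. Use this with accuracy $\epsilon^2/8$, and search over $g$ as in C.1. ∎

## Appendix D. Proof of Corollary 4.4

In each case we give a global program whose solution $y$ has the correct cost, and show that $\mathrm{LP}_K\ge\operatorname{cost}(y)$ for some $K=\operatorname{poly}(H,\tau B)$. Theorem 4.2 with accuracy $\epsilon/2$, followed by rounding to the nearest integer, then proves the claim by Markov's inequality.

**(a)** Let $z\ge0$. The vector $(z-y,\beta-Az)$ lies in the kernel of the totally unimodular matrix $[A\ \ \mathrm{Id}]$. It therefore has a conformal decomposition $\sum_j\lambda_j(g_j,s_j)$ (Rockafellar, 1969). Here $\lambda_j>0$, and each $(g_j,s_j)$ is a nonzero $\{0,\pm1\}$ kernel vector whose nonzero entries have the signs of the original vector.

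If $s_j=0$, then $y+g_j$ is nonnegative, integral and feasible, so $c^\top g_j\ge0$. If $s_j\ne0$, then $c^\top g_j\ge-\|c\|_1$. Because signs agree, terms of the second kind have total weight at most $\|Az-\beta\|_1$. Thus
$$c^\top z+\|c\|_1\|Az-\beta\|_1\ge c^\top y ,$$
which gives the required bound.

If the optimum is unique, terms of the first kind have $c^\top g_j\ge1$. Since $\sum_j\lambda_j\ge\|z-y\|_\infty$, we also obtain
$$\|z-y\|_\infty\le c^\top(z-y)+(\|c\|_1+1)\|Az-\beta\|_1. \tag{5}$$

**(b)** We use the flow formulation of Martin et al. (1990):
$$\operatorname{res}(z)_i=\sum_{j:\,i_j=i}z_j-\sum_{j:\,i\in S_j}z_j-\mathbf 1[i=\mathrm{root}] .$$
The traceback $y$ is a solution of cost $\operatorname{val}(\mathrm{root})$. For any $z\ge0$, the recurrence gives
$$\sum_jc_jz_j\ge\sum_jz_j\Big(\operatorname{val}(i_j)-\sum_{i\in S_j}\operatorname{val}(i)\Big)=\operatorname{val}(\mathrm{root})+\langle\operatorname{val},\operatorname{res}(z)\rangle .$$
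It suffices to take $K\ge\|\operatorname{val}\|$.

**(c)** Introduce a variable $y_{t,v,\lambda}$ for each round $t$, vertex $v$ and leaf $\lambda$. Require $\sum_\lambda y_{t,v,\lambda}=1$.

A literal on the input, the initial bits or the vertex index is affine in $x$. A literal on a bit computed in round $t-1\ge1$ is the sum of the corresponding leaf variables with the appropriate label. For each literal on the path to $\lambda$, require
$$y_{t,v,\lambda}+\text{slack}=\text{literal}.$$
In the true execution, each slack is 0 or 1. After we normalize $\varphi$ and append $(1,x)$, the slacks are also linearly represented, with polynomial growth in probe norm and error. The objective is the total weight on 1-leaves for the output vertex in round $l$.

Let $z\ge0$ and $\rho=\|\operatorname{res}(z)\|$. Let $\varepsilon_t$ be the maximum, over vertices, of the total weight on incorrect leaves in round $t$, and put $\varepsilon_0=0$.

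Every incorrect leaf has a false literal on its path. The value of that literal under $z$ is at most $\varepsilon_{t-1}$, since it is either zero or a sum over incorrect leaves of the previous round. Thus $\varepsilon_t\le s(\varepsilon_{t-1}+\rho)$, and $\varepsilon_l\le ls^l\rho$.

If the true output is 0, then $\operatorname{cost}(z)\ge0$. If it is 1, then $\operatorname{cost}(z)\ge1-\rho-\varepsilon_l$. So $K\ge ls^l+1$ suffices. ∎

## Appendix E. Proof of Theorem 4.5

Run Phase 1. Lemmas B.1 and B.2 then hold for all admissible probes simultaneously. Put $\zeta=\epsilon^2/(4K^6)$.

**Building the network.** Start with the network whose state is $\Psi=0$. For the current network, define
$$X=(P_iP_j(\Psi,1))_{i,j\le J},\qquad \Gamma=\mathbb E\sum_v\pi(v)(\Phi_v-\Psi_v)X_v^\top ,$$
treating states as vectors. We have $\|X_v\|^2\le2J^2$. By Fact 1, polynomially many fresh samples give an estimate with $\|\widehat\Gamma-\Gamma\|\le\zeta/4$.

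If $\|\widehat\Gamma\|\le3\zeta/4$, stop. Otherwise append the layer
$$\Psi'_v=\Pi_{\mathcal S_k}\Big(\Psi_v+\frac1{2J^2}\widehat\Gamma X_v\Big).$$
In this case $\|\Gamma\|\ge\zeta/2$. Since $\Phi_v\in\mathcal S_k$, projection cannot increase the distance to $\Phi_v$. Expanding the square gives
$$\|\Phi-\Psi\|_{\mathcal D}^2-\|\Phi-\Psi'\|_{\mathcal D}^2\ge\frac{2\langle\widehat\Gamma,\Gamma\rangle-\|\widehat\Gamma\|^2}{2J^2}=\frac{\|\Gamma\|^2-\|\widehat\Gamma-\Gamma\|^2}{2J^2}\ge\frac{3\zeta^2}{32J^2}.$$
The initial squared distance is at most 1. So the construction stops after at most $11J^2/\zeta^2$ layers, with $\|\Gamma\|\le\zeta$. A union bound covers all the estimates.

**What stopping implies.** Taking adjoints permutes the filters. Hence the matrix
$$\mathbb E\sum_v\pi(v)\big(F(\Phi)-F(\Psi)\big)_vF(\Psi)_v^\top$$
consists of the entries of $\Gamma$, rearranged, together with zeros. For any matrices $A,A'$ with the same number of rows, it follows that
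$$\Big|\mathbb E\big\langle A(F(\Phi)-F(\Psi)),\,A'F(\Psi)\big\rangle_G\Big|\le\zeta\|A\|\|A'\|. \tag{6}$$

Fix any admissible program, solution and probe. By Lemma B.2, $\hat y=D\Psi\ge0$.

**Cost.** In (6), take $A=C\bar D$ and let $A'$ select the constant coordinate. Together with Lemma B.2, this gives
$$\big|\mathbb E[\operatorname{cost}(\hat y)-\operatorname{cost}(y)]\big|\le K^3\zeta+K\sqrt J\,\xi\le\epsilon .$$

**Feasibility.** Take $A=A'=R\bar D$, and write $\rho=\|\operatorname{res}(\hat y)\|_{\mathcal D}$. Since $\operatorname{res}(y)=0$, we have $\|\operatorname{res}(D\Phi)\|_{\mathcal D}\le K\sqrt J\xi$. Thus (6) and Cauchy–Schwarz give
$$\rho^2\le K^6\zeta+K\sqrt J\,\xi\rho .$$
Hence $\rho\le K^3\sqrt\zeta+K\sqrt J\xi\le\epsilon$.

**Exact recovery.** For a totally unimodular program with unique optima, take expectations in (5) with $z=\hat y$. This gives $\mathbb E\|\hat y-y\|_\infty\le\operatorname{poly}(H)\epsilon$. Markov's inequality bounds the probability that rounding fails. ∎
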